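# Matching Bounds on the Tracking Error Under Control-Derivative Dependent Disturbances, Slow Drift and Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir, Dobrowolski and Mohammed bounded the tracking error of a saturated PI law when a disturbance is excited by the control rate over the last $\tau$ time units. This paper determines, up to constant factors, how far any causal law can improve that bound. It is assumed that the load drifts slowly, the actuator margin is ample, the memory $\tau$ is not too short and the disturbance can vary faster than the control. Let $\kappa$ be the ratio of the bounds on the unknown time-varying gain. When the rate-independent part of the disturbance is small, the optimal normalized error is of order $\kappa^{1/2}$, $\kappa^{1/4}\tau^{1/2}$ or $\kappa$ for short, intermediate or long memory respectively. An explicit probing law attains these orders. Laws that are linear and time-invariant away from saturation cannot beat the order $\kappa$, which a retuned PI law attains.

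## 1. Introduction

Alamir, Dobrowolski and Mohammed [1] study a regulation problem that combines three difficulties:

1. The control must balance an unknown drifting load.
2. The imbalance acts through an unknown gain that may vary arbitrarily between two bounds, of ratio $\kappa$.
3. Moving the actuator excites a further disturbance, which can persist for a time $\tau$.

They advocate a saturated PI law and bound its asymptotic error. This leaves open what a better tuning, or a more elaborate law, could achieve.

Both questions are answered here, up to constant factors, under the assumptions of Section 3. Let $\theta$ be the normalized memory. When the rate-independent part of the disturbance is small, the best normalized errors have the following orders.

| Memory | All causal laws | Linear time-invariant laws (attained by PI) |
|---|---|---|
| $1\le\theta\le\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa$ |
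| $\kappa^{1/2}\le\theta\le\kappa^{3/2}$ | $\kappa^{1/4}\theta^{1/2}$ | $\kappa$ |
| $\theta\ge\kappa^{3/2}$ | $\kappa$ | $\kappa$ |

The lower bound uses all three difficulties. A slowly falling output may indicate either a small imbalance, or a large and growing one seen through a small gain. Every law must therefore return regularly to near balance in order to find out. Each return gives the excited disturbance a chance to push the output back up.

Limits valid for all feedback laws are known for other uncertainty classes [2, 3]. The comparison of indistinguishable disturbances, repeated to obtain an asymptotic bound, is a standard device; see [4] for a recent use. Peak-error limits under a prescribed rate constraint are studied in [5], and exact PI stability regions in [6]. Nonlinear laws are known to be able to beat linear ones for peak criteria [7], and probing is the central idea of dual control [8]. The slow advance and large retreat used below are familiar from engine knock control [9] and congestion control [10]. To my knowledge, none of these works gives a performance limit for the class of [1] or the dependence on gain and memory shown above.

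Section 2 states the problem and Section 3 the assumptions. Section 4 proves the bounds, Section 5 illustrates them and Section 6 concludes.

Throughout, $N(I)$ is the essential supremum of $|\dot u|$ over $I\cap[0,\infty)$. It is zero when that set has no length.

## 2. Problem Statement

With $e=y-y_d$ the tracking error, the class of [1] is

$$\dot e=\alpha(t)\,[u-g+\ell],\qquad u\in[\underline u,\bar u].\tag{1}$$

The gain $\alpha$ is measurable, $g$ and $\ell$ are locally Lipschitz, and

$$0<\underline\alpha\le\alpha\le\bar\alpha,\qquad g\in[\underline g,\bar g],\qquad|\dot g|\le\delta_g,\tag{2}$$

$$|\ell(t)|\le c_0+c_1N([t-\tau,t]),\qquad|\dot\ell(t)|\le d_0+d_1N([t-\tau,t]).\tag{3}$$

Here $c_1,\delta_g>0$ and $c_0,d_0,d_1\ge0$. The internal dynamics producing $\ell$ are known only through (3). Put

$$\Delta_u=\bar u-\underline u,\qquad\Delta_g=\bar g-\underline g,\qquad\varrho=\min\{\bar u-\bar g,\ \underline g-\underline u\},\qquad\kappa=\bar\alpha/\underline\alpha.$$

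A **law** $K$ is a causal map sending each Lipschitz profile $e$ on a compact interval $[0,T]$ to a Lipschitz profile $u$ with values in $[\underline u,\bar u]$. It must be well posed: every closed-loop solution can be continued when $\alpha,g,\ell$ are continued as given functions of time. A law may be nonlinear, discontinuous, time-varying or infinite-dimensional, and it may depend on all the constants above.

A **run** is a closed-loop solution satisfying (2)–(3). Define

$$\mathcal E(K)=\sup_{\text{infinite runs}}\ \limsup_{t\to\infty}|e(t)|.$$

A law is called **linear** if it is linear and time-invariant away from saturation, in the following sense. There is a locally finite signed measure $k$ on $[0,\infty)$ such that, if $e_1=e_2$ up to time $t_0$, then $u_1-u_2=k*(e_1-e_2)$ for as long as both controls stay in $(\underline u,\bar u)$ from $t_0$ on. An example is the PI law of [1],

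$$u=\operatorname{sat}(z-\lambda e),\qquad\dot z=\lambda_f(u-z),\qquad z(0)\in[\underline u,\bar u].\tag{4}$$

> **Problem.** Determine the infimum of $\mathcal E(K)$ over all laws, and over linear laws, up to factors independent of $\kappa$, $\tau$ and the disturbance sizes.

### 2.1 Relevance of the problem

The bound stated in [1] is $(\delta_g+d_0+d_1\delta_u)/(\lambda\lambda_f)$, where $\delta_u$ bounds the control rate. The conditions imposed there imply

$$\delta_u\ge\lambda\bar\alpha\varrho,\qquad\lambda_f<\lambda\underline\alpha\varrho/\Delta_u,\qquad\lambda<1/(\bar\alpha c_1).$$

That bound is therefore at least $d_1\kappa\bar\alpha c_1\Delta_u$, however small $c_0$ and $\delta_g$ are. The room for improvement is largest for small $c_0$ and $\delta_g$, which is the regime studied here.

## 3. Working Assumptions

**Assumption 3.1 (Slow drift and ample margin).** With $a_0=c_0+(1+\kappa)c_1\delta_g$,

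$$\Delta_g\ge a_0,\qquad\varrho\ge\max\{720a_0,\ \Delta_u/4\}.$$

For fixed $\kappa$, $c_1$ and ranges with $\Delta_g>0$ and $\varrho\ge\Delta_u/4$, this holds once $c_0$ and $\delta_g$ are small enough. The next assumption is needed only for the lower bounds.

**Assumption 3.2 (Fast disturbance).** $d_1>1$, $d_0\ge c_0/c_1$ and $\tau\ge c_1$.

To interpret it, consider the echo $\ell(t)=-\chi[u(t)-u(t-\tau)]$ with $0<\chi<1$. It has $c_0=d_0=0$, $c_1=\chi\tau$ and $d_1=2\chi$. The plant then has zeros in the open right half-plane exactly when $d_1>1$. Proposition 4.2 shows that the condition on $d_1$ cannot be dropped.

Measure time in units of $c_1$, the signals $u,g,\ell$ in units of $c_1\delta_g$, and $e$ in units of $\bar\alpha c_1^2\delta_g$. Define

$$b=\frac{c_0}{c_1\delta_g},\quad\theta=\frac\tau{c_1},\quad B=1+b,\quad P=\kappa+B,\quad X=\sqrt{BP},$$

$$\Psi=\min\Big\{P,\ \sqrt{X(X+\theta)}\Big\}.\tag{5}$$

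Then $1\le B\le X\le\Psi\le P$. All lemmas and proofs use these units. Writing $s=u-g$ and $x=s+\ell$, the system becomes

$$\dot e=\alpha x,\qquad\alpha\in[1/\kappa,1],\qquad|\dot g|\le1,\qquad|\ell(t)|\le b+N([t-\theta,t]).$$

Assumption 3.1 gives $\Delta_g\ge P$ and $\varrho\ge720P$. Assumption 3.2 gives $\theta\ge1$ and permits any $|\dot\ell|\le b+(1+\gamma)N([t-\theta,t])$, where $\gamma=\min\{1,d_1-1\}$. The symbol $\lesssim$ hides a factor depending only on $\gamma$.

## 4. Limits on the Tracking Error and Laws That Attain Them

### 4.1 A lower bound for all laws

In Sections 4.1 and 4.2 both assumptions hold. Fix a law $K$ and a finite $E>\mathcal E(K)$. "By symmetry" refers to changing the signs of $e,u,g,\ell$.

A *base* is a finite run ending with $\ell=0$. Place the time origin at its end. Then $N$ ignores earlier rates, which only makes (3) more restrictive. An *extension* continues the base by finitely many pieces of two kinds, with any $\alpha,g$ obeying (2):

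- On a *quiet piece*, $\ell=0$.
- On a *pulse* $[t_0,t_0+\frac12]$, $\ell$ vanishes at both ends and is affine on the second half. On the first half,

$$|\dot\ell(t)|\le b+(1+\gamma)N([t_0+\tfrac12-\theta,\,t]).\tag{6}$$

The norm in (6) is nondecreasing in $t$. Hence (6) holds on the whole pulse, and $|\ell|$ is at most a quarter of its right side. Pulses therefore satisfy (3).

A *rest time* is a time not interior to a pulse. An extension can be cut at a rest time and then continued differently.

**Remark.** A run built from such pieces is produced by causal internal dynamics that satisfy (3) for *every* input, as [1] requires. Let these dynamics reproduce $\ell$ until the input departs from that of the run. They then return $\ell$ linearly to zero, within time $\frac14$ or by the end of the current pulse, whichever is sooner, and keep it there.

Some base has $|e|\le E$ on all its extensions. Otherwise, starting from a run of length zero, one could repeatedly append an extension violating this bound and a quiet piece of unit length. This would give a run with $\limsup|e|\ge E$. Fix such a base.

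**Lemma 4.1 (A pulse outruns the control).** Let an extension end at $t_0$, let $0\le m\le N([t_0+\frac12-\theta,t_0])$ and let $\varepsilon>0$. For any prescribed admissible continuation of $\alpha$ and $g$, a pulse can be appended such that

$$(u+\ell)(t_0+t)\ge u(t_0)+(b-\tfrac12+\gamma m)t-\varepsilon,\qquad0\le t\le\tfrac14.$$

*Proof.* Put $m_j=m+j/2$ and build the first half in stages $j=0,1,\dots$. Stage $j$ starts at $t_j$ and uses $\dot\ell=b+(1+\gamma)m_j$. Unless $t_0+\frac14$ is reached first, it ends at the first time $t=t_{j+1}$ such that

$$u(t_j)-u(t)=m_{j+1}(t-t_j)+2^{-j-1}\varepsilon.$$

Then $N([t_j,t_{j+1}])>m_{j+1}$, so the next slope satisfies (6).

Suppose there were infinitely many stages. Since $\sum m_{j+1}(t_{j+1}-t_j)\le\Delta_u$, both $\ell$ and $\dot e$ would be bounded up to $\lim t_j$. Then $K(e)$ would be Lipschitz up to that time, contradicting $m_j\to\infty$.

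Within stage $j$, the increment of $u+\ell$ is at least $(b-\frac12+\gamma m)(t-t_j)-2^{-j-1}\varepsilon$. Sum these increments, and complete the pulse affinely. ∎

Let $R$ be the supremum of $N([0,T])$ over all extensions, $T$ being the final time. Gaps between rest times are at most $\frac12$. So $R$ is also the supremum of $N([t_0-\frac12,t_0])$ over all rest times $t_0$. Put

$$Q=B+R,\qquad S=2\sqrt{EQ}+Q.$$

**Lemma 4.2 (A priori bounds).** Every extension satisfies $|s|\le S$ and $|x|\le S$. Moreover,

$$1\le B\le Q\le S\lesssim\sqrt{EQ}\lesssim E.\tag{7}$$

*Proof.* Bring $g$ to the middle of its range by a quiet piece. By symmetry, suppose $x\ge0$ there. Apply Lemma 4.1 with $m=0$, $\alpha=1$ and $\dot g=-1$. Integrating over the first half of the pulse and letting $\varepsilon\to0$ gives $2E\ge(b+\frac12)/32$. Thus $B\le128E$.

At any rest time $t_0$, the same argument with constant $g$ and $m=N([t_0-\frac12,t_0])$ gives $2E\ge(\gamma m-\frac12)/32$. Hence $\gamma R\le128E$, and (7) follows.

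Next, append at a rest time $t_0$ a quiet piece with $\alpha=1$ and constant $g$. Since $|\dot x|\le Q$, the error moves by at least $x(t_0)^2/(2Q)$. Therefore $|x(t_0)|\le2\sqrt{EQ}$.

During a pulse, $s$ changes by at most $(R+1)/2$, and $|\ell|\le(b+2R)/4$. These two terms add up to at most $Q$. ∎

The next lemma is the key step. The mere possibility that the load is drifting forces the law to return to near balance.

**Lemma 4.3 (Forced probing).** Let an extension end at $t_0$ with $g(t_0)\in[\underline g+\frac14,\ \bar g-S]$, and let $0\le m\le N([t_0+S+\frac12-\theta,\,t_0])$. It can be prolonged to a time $t_1\le t_0+S+\frac12$ such that $g(t_1)=g(t_0)$ and

$$e(t_1)-e(t_0)\ge\frac{B+2\gamma m}{64}-\frac{3S^2}\kappa.\tag{8}$$

*Proof.* Put $\nu=2S/\kappa$. We first reach a time $t'\le t_0+S$ with $x(t')\ge-\nu$, keeping $g$ constant. If $x(t_0)\ge-\nu$, take $t'=t_0$.

Otherwise, feed $K$ the profile $e(t)=e(t_0)-\nu(t-t_0)$ and let $u$ be its response. Consider two loads and the corresponding imbalances:

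$$g_1(t)=g(t_0),\qquad g_2(t)=g(t_0)+t-t_0,\qquad x_i=u-g_i.$$

Let $t'$ be the first time at which $x_1=-\nu$, or $x_2=-2S$, or $t=t_0+S$. On $[t_0,t']$ we have $-2S\le x_2\le x_1\le-\nu$. The gains $\alpha_i=-\nu/x_i$ therefore lie in $[1/\kappa,1]$.

So both pairs $(\alpha_i,g_i)$ define quiet pieces with this same output. Lemma 4.2, applied to the second, gives $x_2(t')\ge-S$. This excludes $x_2(t')=-2S$. It also excludes $t'=t_0+S$, which would give $x_2(t')\le-\nu-S$. Hence $x_1(t')=-\nu$. Keep the first piece, on which $e$ falls by at most $2S^2/\kappa$.

At $t'$ apply Lemma 4.1 with $\varepsilon=S/\kappa$. Use $(\alpha,\dot g)=(1,-1)$ on the first half of the pulse and $(1/\kappa,1)$ on the second. On the first half,

$$x(t'+t)\ge(b+\tfrac12+\gamma m)t-3S/\kappa,$$

so $e$ gains at least $(B+2\gamma m)/64-3S/(4\kappa)$. On the second half it loses at most $S/(4\kappa)$. Since $S\ge1$, (8) follows. ∎

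**Lemma 4.4.** $\Psi\lesssim E$.

*Proof.* If $\Delta_g<2S+1$, then $P\le3S\lesssim E$ and we are done. Otherwise, take any extension. By symmetry, suppose its final load lies in the lower half of the range. A quiet piece of length at most $\frac14$ makes Lemma 4.3 applicable, and that lemma can then be iterated.

First iterate indefinitely with $m=0$. Since $|e|\le E$, the right side of (8) cannot be positive. Hence $\kappa B\le192S^2$, and

$$X^2=\kappa B+B^2\le193S^2.\tag{9}$$

Next start from an extension ending at $t_0$ with $N([t_0-\frac12,t_0])\ge R/2$. This rate stays in the window of Lemma 4.3 for

$$n=\Big\lfloor\frac{\theta-1}{S+1/2}\Big\rfloor$$

iterations. With $m=R/2$, each raises $e$ by at least $\gamma Q/64-3S^2/\kappa$.

If $3S^2/\kappa>\gamma Q/128$, then $\kappa\lesssim S^2/Q\lesssim E$, so again $P\lesssim E$.

Otherwise $n\gamma Q/128\le2E$, so $(n+1)Q\lesssim E$. Since $\theta\le3(n+1)S$, this gives $\theta Q\lesssim ES$. Together with $S^2\lesssim EQ$, it yields $\theta S\lesssim E^2$. By (7) and (9),

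$$X(X+\theta)\lesssim S^2+\theta S\lesssim E^2.\qquad∎$$

### 4.2 A lower bound for linear laws

**Lemma 4.5.** If $K$ is linear, then $P\lesssim E$.

*Proof.* By (7), we may assume $\kappa\ge2$ and $S<\varrho$. No extension then saturates. Consider the linear Volterra system with zero past,

$$\dot{\tilde e}=\tilde u/\kappa+p,\qquad\tilde u=k*\tilde e.\tag{10}$$

It defines a causal, linear, time-invariant map $\tilde u=Hp$. The idea is that a short burst of high gain bounds the pulse response of $H$, which then makes the loop too slow to follow a ramp.

*Step 1: an interval of large imbalance.* Let $Z$ be the supremum of $|x|$ over all rest times, and let $Y=\max\{Z,R\}$. We have $Y>0$, because $g$ can move. Choose an extension ending at $t_0$ and a future profile $\ell^*$ as follows, using symmetry to fix the sign.

- If $Z\ge R$, take $x(t_0)\ge Z/2$ and $\ell^*=0$.
- If $Z<R$, take $x(t_0)\ge0$ and $m=N([t_0-\frac12,t_0])$ with $(1+\gamma)m\ge(1+\gamma/2)R$. Let $\ell^*$ be the triangular pulse of initial slope $(1+\gamma)m$, followed by zero.

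Every continuation with $\ell=\ell^*$, constant $g$ and any admissible $\alpha$ is part of an extension. It therefore has $|\dot u|\le R$, and it satisfies

$$x\ge\gamma Y/16\ \text{ on }J=[t_0+\tfrac18,t_0+\tfrac14],\qquad|s|\le3Y/2\ \text{ after }t_0.\tag{11}$$

*Step 2: the pulse response.* Let $(e_1,u_1)$ be such a continuation with $\alpha=1/\kappa$. Put $\beta=\gamma Y/64$ and solve (10) with $p=\beta\mathbf 1_J$. Define

$$e_2=e_1+\tilde e,\qquad u_2=K(e_2),\qquad x_2=u_2-g+\ell^*.$$

As long as $u_2$ is unsaturated and $x_2>2\beta$ on the elapsed part of $J$, linearity gives $u_2=u_1+Hp$. Then

$$\dot e_2=x_2/\kappa+p=\alpha_2x_2,$$

where $\alpha_2=1/\kappa+\beta/x_2\le1$ on $J$ and $\alpha_2=1/\kappa$ elsewhere. This is another continuation as in Step 1. It has $|s|\le S<\varrho$, and $x_2\ge4\beta$ on $J$. By continuity, neither condition ever fails.

Now (11) gives $|Hp|\le3Y$. By time invariance, $|H\mathbf 1_{[0,1/8]}|\le M:=192/\gamma$ at all times.

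*Step 3: the ramp response.* By superposition, the step response of $H$ is at most $M(8t+1)$ in modulus. Its ramp response is thus at most $5Mt^2$ for $t\ge1$.

Bring $g$ to $\underline g$ and put $T=\kappa/(10M)\le\Delta_g$. Compare two quiet pieces of length $T$ with $\alpha=1/\kappa$, one with $\dot g=1$ and one with $\dot g=0$. Their difference solves (10) with $p=-t/\kappa$, where $t$ is the elapsed time.

If $T\ge1$, the final controls differ by at most $5MT^2/\kappa=T/2$, while the loads differ by $T$. Hence $T/2\le2S$. This inequality also holds when $T<1$. Therefore $\kappa\lesssim S$, and $P\lesssim E$. ∎

### 4.3 A probing law

Only Assumption 3.1 is used in Sections 4.3 and 4.4. Put

$$W=240X,\qquad\Theta=\theta+W,\qquad r_0=2X^2/\Psi,\qquad r(a)=\max\{2B,\ r_02^{-a/\Theta}\}.$$

Note that $2\le2B\le r\le r_0\le2X$. The law stores a sign $\sigma$ and a clock $a$, with $\sigma e(0)\ge0$ and $a=0$ initially. It repeats the following *round*.

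1. **Probe.** Apply $\dot u=2\sigma$ for one time unit.
2. **Retreat.** If $\sigma e$ is strictly larger than at the start of the probe, apply $\dot u=-\sigma r(a)$. Stop when the integral of $r$ reaches $W$ (a *complete* retreat) or when $e=0$, whichever comes first.
3. **Switch.** If now $\sigma e\le0$, reverse $\sigma$ and reset $a$ to zero.

The control is held whenever it would leave its range. A *phase* is a maximal sequence of rounds with the same $\sigma$. Every round starts with $\sigma e\ge0$.

The retreat rate is high just after a switch, when a large imbalance must be reversed. It then decays, so that the disturbance it excites decays too. Indeed, since $\Theta\ge\theta$, the largest rate in the memory window is at most $2r(a)$, whence

$$|\ell|\le\tfrac52r(a)\le5X.\tag{12}$$

Write $q=\sigma s$. When the control is not held,

$$1\le\dot q\le3\ \text{ in a probe},\qquad-\tfrac32r\le\dot q\le-\tfrac12r\ \text{ in a retreat}.\tag{13}$$

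A retreat lasts at most $W/2$. A complete one lowers $q$ by between $W/2$ and $3W/2$.

**Lemma 4.6 (Settling).** After a finite time, every round starts with $|q|\le2W$, is unsaturated, and satisfies $|x|\le3W$ throughout.

*Proof.* Suppose a round starts with $|q|\le2W$. If it has a retreat, then $\sigma x>0$ somewhere in its probe. By (12)–(13), $q\ge-8X$ at the start of that probe and $q\ge-5X$ at its end. In every case, therefore, $q$ stays in $[-2W,2W+3]$. As $3W\le\varrho$, there is no saturation, and $|x|\le3W$.

The round also ends with $q\le2W$:

- With no retreat, $\sigma x\le0$ somewhere in the probe, so finally $q\le8X$.
- A retreat stopped by $e=0$ ends with $\sigma x\le0$, so $q\le5X$.
- A round with a complete retreat lowers $q$.

Now suppose a round starts with $|q|>2W$. If $q<-2W$, there is no retreat, and $q$ rises by between 1 and 3. If $q>2W$, then $\sigma x>0$ throughout and a complete retreat occurs. In both cases $|s|$ falls by at least 1, so this happens only finitely often. ∎

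Consider only rounds after settling. A retreat is *regular* if the preceding round belongs to the same phase and has no retreat.

**Lemma 4.7 (Cost of a regular retreat).** Let a regular retreat start with $r=r_*$. During its round, $\sigma e$ rises by at most $255r_*$. Unless the phase ends sooner, the next $\lceil12X\rceil$ rounds have no retreat and together lower $\sigma e$ by at least $720B$.

*Proof.* During the two probes before the retreat, $r\le2r_*$ and so $|\ell|\le5r_*$. Somewhere in the first of them $\sigma x\le0$. Throughout the second we thus have $q\le5r_*+6\le8r_*$ and $\sigma x\le13r_*$.

During the retreat, $r_*/2\le r\le r_*$. At time $t$ after its start, (12)–(13) give $\sigma x\le r_*(11-t/4)$. The positive part of this bound has integral $242r_*$. Since $\alpha\le1$, the first claim follows.

If the phase continues, the retreat was complete and ended with $q\le16X-W/2=-104X$. During the next $\lceil12X\rceil\le13X$ time units of probing,

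$$\sigma x\le-104X+39X+5X=-60X.$$

No retreat is triggered, and $\sigma e$ falls by at least $720X^2/\kappa\ge720B$. ∎

**Lemma 4.8.** The probing law satisfies $\mathcal E\le C\Psi$ for an absolute constant $C$.

*Proof.* A round without retreat causes no net rise of $\sigma e$. By Lemma 4.7, a round with a regular retreat and the following $\lceil12X\rceil$ rounds cause a net rise of at most

$$255(r_*-2B)-210B.\tag{14}$$

Also, once a regular retreat occurs, all later retreats of that phase are regular.

*Every phase ends.* Since $q$ is bounded, an infinite phase would have infinitely many rounds of each kind, hence infinitely many regular retreats. Eventually $r_*=2B$, and (14) would force $\sigma e<0$ at the start of a round.

Now consider a phase beginning at least one round after settling. It starts with $|e|\le3W$, because $e$ vanished during the preceding time unit.

*Retreats that are not regular.* These occur only in an initial string of consecutive rounds. Each such round starts with $q\ge-8X$ and, if the phase continues, lowers $q$ by at least $117X$. Initially $q\le480X$, so there are at most five of them. They end before $a=3\Theta$, so $r\ge r_0/8$ and each lasts at most $9W/r_0$. Together they raise $\sigma e$ by at most $135W^2/r_0$, an absolute multiple of $\Psi$.

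*Regular retreats.* If $\Psi=P$, then $r_*=2B$ always. Otherwise $\Psi^2=X(X+\theta)$. Regular retreats are at least $12X$ apart, so

$$\sum(r_*-2B)\le r_0\sum_{j\ge0}2^{-12Xj/\Theta}\le r_0\Big(1+\frac\Theta{8X}\Big)\le62\Psi.$$

Allow for one unfinished block in (14) and one unfinished probe. Throughout the phase we obtain

$$-3W\le\sigma e\le6W+135W^2/r_0+255(62\Psi+r_0)\le C\Psi.\qquad∎$$

### 4.4 The PI law and the main result

**Lemma 4.9.** The law (4) with $\lambda=1/16$ and $\lambda_f=\lambda/(8\kappa)$ satisfies $\mathcal E\le3648P$.

*Proof.* Saturation is first removed by the argument of [1]. Put $v=z-\lambda e$. Since $z\in[\underline u,\bar u]$,

$$N([0,t])\le\lambda_f\Delta_u+\lambda\big(\Delta_u+b+N([0,t])\big).$$

With $\Delta_u\le4\varrho$ and $b\le\varrho/720$, this gives $|\ell|\le\varrho/3$. When $v\ge\bar u$, it follows that

$$\dot v\le\lambda_f\Delta_u-\frac{2\lambda\varrho}{3\kappa}\le-\frac{\lambda\varrho}{6\kappa}.$$

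The case $v\le\underline u$ is symmetric. So $u=v$ after a finite time. With $\zeta=z-g$, we then have

$$\dot\zeta=-\lambda_f(\zeta-s)-\dot g,\qquad\dot s=-\lambda\alpha(s+\ell)+\dot z-\dot g,\qquad\lambda e=\zeta-s.$$

Write $\|f\|$ for the essential upper limit of $|f|$ at infinity, which is finite for all these signals. The first equation gives $\|\zeta\|\le\|s\|+1/\lambda_f$, hence $\|\dot z\|\le2\lambda_f\|s\|+1$. The second gives

$$\|s\|\le\|\ell\|+\frac\kappa\lambda(\|\dot z\|+1)\le\|\ell\|+\tfrac14\|s\|+32\kappa.$$

Thus $\|s\|\le\frac43\|\ell\|+43\kappa$, and consequently

$$\|\ell\|\le b+\lambda(\|s\|+\|\ell\|)+\|\dot z\|\le B+4\kappa+\tfrac16\|\ell\|.$$

Therefore $\|\ell\|\le5P$, $\|s\|\le50P$ and $\|e\|\le16(2\|s\|+128\kappa)\le3648P$. ∎

Both final statements are in the original units.

**Proposition 4.1 (Main result).** If Assumptions 3.1 and 3.2 hold, then

$$c\,\Psi\le\frac{\inf_K\mathcal E(K)}{\bar\alpha c_1^2\delta_g}\le C\,\Psi,\qquad c\,P\le\frac{\inf_{K\text{ linear}}\mathcal E(K)}{\bar\alpha c_1^2\delta_g}\le C\,P.$$

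Here $P$ and $\Psi$ are defined in Section 3, $C$ is absolute, and $c>0$ depends only on $\min\{d_1,2\}$. The first upper bound is achieved by the probing law. The second is achieved by (4) with $\lambda=1/(16\bar\alpha c_1)$ and $\lambda_f=\underline\alpha\lambda/8$.

*Proof.* Let $E\downarrow\mathcal E(K)$ in Lemmas 4.4 and 4.5, and apply Lemmas 4.8 and 4.9. ∎

The next statement explains the condition $d_1>1$. Its proof uses a finite-difference relay in the spirit of second-order sliding modes [11].

**Proposition 4.2.** If $d_1<1$ and $c_0+c_1(\delta_g+d_0)/(1-d_1)<\varrho$, then $\inf_K\mathcal E(K)=0$.

*Proof.* In normalized units, choose $r$ with $b+r<\varrho$ and $\mu:=(1-d_1)r-1-d_0/\delta_g>0$. Under the rate limit $r$, the command $\dot u=\pm r$ gives $\pm\dot x\in[\mu,2r]$.

Sample with period $h$ and put $\varepsilon=8rh$. At each sampling time $t\ge h$, apply $\dot u=-r$ if

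$$e(t)-e(t-h)>-\varepsilon h\operatorname{sgn}e(t),$$

and apply $\dot u=r$ otherwise.

In one period $x$ varies by at most $\varepsilon/4$. The command thus opposes $x$ whenever $|x(t)|>(\kappa+\frac14)\varepsilon$. At the actuator limits, $x$ has the sign of $s$ and $|x|\ge\varrho-b-r$. So for small $h$ the command is never blocked, and eventually $|x|\le(\kappa+1)\varepsilon$.

While $e>0$, the command is $-r$ whenever $x(t)>-3\varepsilon/4$. Within time $2h+(\kappa+2)\varepsilon/\mu$ we therefore have $x\le-\varepsilon/2$, and this persists until $e=0$. Negative excursions are symmetric. Hence every excursion ends, and all later ones have height $O(h^2)$, uniformly over runs. Let $h\to0$. ∎

## 5. Illustrative Example

Take $u\in[-1,3]$ and $g\in[0.5,1.5]$, as in [1]. Let $\bar\alpha=c_1=1$, $d_1=2$, $c_0=d_0=\delta_g=\delta$ and $\tau=\kappa^\xi$ with $\xi\ge0$. Both assumptions hold when $\delta\le1/(480(\kappa+2))$.

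The bound stated in [1] is then at least $8\kappa$, whatever $\delta$ is. The retuned PI law has error of order $\kappa\delta$, and no linear law has a better order. Over all laws, the optimal error has order

$$\delta\,\kappa^{\min\{1,\ \max\{1/2,\ 1/4+\xi/2\}\}}.$$

Linearity thus costs a factor of order $\sqrt\kappa$ for $\xi\le\frac12$. As $\kappa\to\infty$, it costs only a bounded factor exactly when $\xi\ge\frac32$.

The numerical example of [1] lies on the other side of the threshold. Its stated constants are $c_0=\delta_g=0.05$, $c_1=0.07$, $d_0=0.2$, $d_1=0.42$ and $\varrho=1.5$. Proposition 4.2 applies to the class they define, so its optimal error is zero.

## 6. Conclusion and Future Works

Under Assumptions 3.1 and 3.2, the bound of [1] can be lowered to the order $\bar\alpha c_1(c_0+\kappa c_1\delta_g)$ by retuning, and no linear law goes further. Over all laws the optimal order is $\bar\alpha c_1^2\delta_g\Psi$. For long memory, this supports the case made in [1] for a simple law. For short memory, probing gains a factor that is unbounded in $\kappa$.

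The constants have not been optimized, so the proved bounds separate the two classes only for very large $\kappa$. Sharp constants, the critical case $d_1=1$ and small actuator margins remain open.
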